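# A Sharp Trade-off between Variance and Negative Weights in Voxel-Level Functional Connectivity Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Reich and Hector (2025) estimate covariate effects on functional connectivity from all voxel-wise correlations between two regions of interest (ROIs), using a Gaussian model with exponential spatial covariance and measurement error. We determine how far the variance can be reduced in this model, and at what price. Near the null hypothesis of no covariate effect, every regular asymptotically linear estimator targets a weighted sum of voxel-pair effects, with weights that sum to one. Suppose that their absolute values sum to at most $L$. For two fixed, smooth, three-dimensional ROIs observed at $n$ grid points and a fixed number of times, the smallest asymptotic variance exceeds an explicit floor by an amount of exact order $n^{-1/4}+\log^2(eL)/L$. Approaching the floor therefore requires unbounded negative weight, and the best rate first becomes attainable when $L$ has order $n^{1/4}\log^2 n$. The two-step estimator of Zhao et al. has $L$ of order at least $n^{1/2}$. We also construct fixed covariate effects, positive at every voxel pair and constant up to any prescribed relative error, for which that estimator has the wrong sign on fine grids with probability tending to one.

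*Keywords:* Efficiency bound; Hyperbolic cross; Infill asymptotics; Magnitude; Resting-state fMRI; Sign reversal.

## 1 Introduction

Functional connectivity (FC) between two regions of interest (ROIs) is usually measured by correlating their average fMRI time series. Averaging ignores noise and spatial dependence within each region, both of which distort the correlation (Achard et al., 2023). This has motivated voxel-level models such as the mixed model of Liu et al. (2022). Zhao, Reich and Hector (2025) bring this approach to regression on participant-level covariates. They derive the covariance of all voxel-wise correlations between two ROIs and use it in a two-step Gaussian likelihood procedure, which is more accurate than averaging in their simulations.

Such a procedure weights voxel pairs unequally, and nothing forces the weights to be positive. This is harmless when the covariate has exactly the same effect on every pair, as the model assumes. When the effect varies within the ROIs, negative weights can turn increased connectivity into an apparent decrease. The direction of the effect is often the scientific question, as in the application of Zhao et al. to autism. We therefore ask how small the variance of any estimator can be for a given amount of negative weight.

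Several lines of work bear on this question. Negative weights are a known concern in kriging (Deutsch, 1996) and in regression with heterogeneous effects (de Chaisemartin and D'Haultfœuille, 2020). Andrews, Gentzkow and Shapiro (2017) describe an estimator by its response to local misspecification, and Armstrong and Kolesár (2021) balance that response against variance by convex optimization. We adopt their viewpoint, but the general theory does not say how the optimum behaves as a spatial grid is refined.

In one dimension, best linear unbiased estimators under smooth errors can involve boundary derivatives (Dette, Pepelyshev and Zhigljavsky, 2016). For the exponential kernel, the least variance of a spatial average is the reciprocal of the *magnitude* of the region (Leinster, 2013). Meckes (2015) identified the optimal weighting as a distribution that need not be a measure. The associated boundary value problem was solved for odd-dimensional balls by Barceló and Carbery (2018) and studied for smooth domains by Gimperlein and Goffeng (2021). Boundary effects in finite weightings have been observed numerically (Willerton, 2009; Bunch et al., 2021). These results concern unconstrained weights on a single set.

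We treat constrained weights on pairs of noisy voxels. For fixed smooth ROIs and effects local to the null, we (i) prove a variance lower bound for all regular asymptotically linear estimators, including those that use the complete time series, (ii) attain it up to a constant factor in the excess variance, for every fine grid and every bound on the weights, and (iii) show that the two-step estimator carries polynomially more negative weight than necessary. To our knowledge, the order of this trade-off has not been determined before. Our construction adapts the sparse tensor products of Smolyak (1963). Without smoothness, and for ROIs that include all finite unions of cubes, we still show that unbounded negative weight is necessary and that sign reversal occurs.

Section 2 gives the model and the main results. Section 3 works out a spherical example, and Section 4 discusses limitations. The proofs are in the Supporting Information.

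## 2 Method

We first let the covariate effect vary over voxel pairs. This assigns a matrix of weights to each estimator, and we then bound the variance in terms of that matrix.

### 2.1 Voxel-Level Model with a Spatially Varying Effect

Let $D_1,D_2\subset\mathbb R^3$ be nonempty compact ROIs, and let $S_k\subset D_k$ be a set of $n_k$ voxel locations. Unless stated otherwise, $S_k=D_k\cap\delta\mathbb Z^3$ and $n=n_1+n_2$. Independent participants $i=1,\dots,N$ have a scalar covariate $x_i$ and signals $Z_{ikt}(s)$ for $t=1,\dots,T$. Given $x_i$, the signals are centered and jointly Gaussian, with

$$
\operatorname{Cov}\{Z_{ikt}(s),Z_{ikt'}(s')\}=\lambda_k^2\,1(t=t')+\sigma_k^2e^{-\|s-s'\|/\psi_k}\phi^{|t-t'|}+\tau_k^2\,1(s=s',t=t'), \tag{1}
$$

$$
\operatorname{Cov}\{Z_{i1t}(s_1),Z_{i2t'}(s_2)\}=\lambda_1\lambda_2\tanh\Big\{\frac{\beta_0+x_i\,b(s_1,s_2)}{2}\Big\}\,1(t=t'). \tag{2}
$$

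When $b\equiv\beta_1$, this is the model of Zhao et al. (2025). For given voxel sets, the covariance is positive definite for all sufficiently small $b$. Write $\theta$ for the parameters in (1). We use the following conditions.

- **C1.** $T$, $\beta_0$ and $\theta$ are fixed, with $\lambda_k,\sigma_k,\tau_k,\psi_k>0$ and $0<\phi<1$. The $x_i$ are identically distributed and bounded, with mean zero and variance one.
- **C2.** Every point of $D_k$ is the vertex of an open truncated cone contained in $D_k$.
- **C3.** Each $D_k$ is the closure of a bounded open set with $C^\infty$ boundary.

Condition C1 is assumed throughout. Condition C3 implies C2, and either gives $n\asymp\delta^{-3}$. Positive constants $c,C$, including those implicit in $\asymp$, may depend on $T,\beta_0,\theta,D_1,D_2$. They do not depend on the voxel sets or the weights. Limits in $N$ are taken with the voxel sets fixed.

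### 2.2 Weights, Sensitivity and the Variance Floor

Consider an estimator that is asymptotically linear at $b=0$:

$$
\sqrt N\,\widehat\beta_1=N^{-1/2}\sum_{i=1}^N\varphi(x_i,Z_i)+o_p(1),\qquad \mathbb E\varphi=0,\quad V=\mathbb E\varphi^2<\infty .
$$

Let $\dot\ell_b$ be the score of one participant in the direction $b$. It is linear in $b$, so a unique $n_1\times n_2$ matrix $W$ satisfies

$$
\mathbb E(\varphi\dot\ell_b)=\langle W,b\rangle=\sum_{s_1,s_2}W(s_1,s_2)\,b(s_1,s_2)\quad\text{for all }b.
$$

By Le Cam's third lemma (van der Vaart, 1998, Chapters 6–7), $\sqrt N\,\widehat\beta_1$ converges in distribution to $\mathcal N(\langle W,b\rangle,V)$ under the effect $b/\sqrt N$. We call $W$ the *weights* of the estimator. The estimator and its weights are *calibrated* if the entries of $W$ sum to one. This holds whenever the estimator is regular for $\beta_1$ in the original model.

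The *sensitivity* of a calibrated estimator is $\|W\|_1=\sum|W(s_1,s_2)|\ge1$. Its negative weights have total size $(\|W\|_1-1)/2$. If $\beta_1>0$ and $|b-\beta_1|\le\eta\beta_1$ everywhere, the smallest possible value of $\langle W,b\rangle$ is $\beta_1(1-\eta\|W\|_1)$. Relative heterogeneity $\eta$ can thus reverse the sign exactly when $\eta>1/\|W\|_1$. Our object of study is

$$
V(L)=\inf\{V:\text{ the estimator is calibrated and }\|W\|_1\le L\}.
$$

The estimators in this infimum may use the true $\theta$ and $\beta_0$. Our upper bounds need only consistent estimates of them.

Let $\mathcal H_k$ be the reproducing kernel Hilbert space of $e^{-\|s-s'\|/\psi_k}$ on $\mathbb R^3$. Let $h_k$ be its element of least norm that equals one on $D_k$, and define

$$
M_k=\|h_k\|^2,\qquad \langle\omega_k,f\rangle=(h_k,f)_{\mathcal H_k}/M_k .
$$

Then $M_k$ is the magnitude of $D_k/\psi_k$, and $\omega_k$ is its normalized weighting (Meckes, 2015). Statistically, $\omega_k$ is the best average of a unit-variance spatial process observed without error on all of $D_k$, and $1/M_k$ is the variance of that average.

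Let $\nu_1,\dots,\nu_T>0$ be the eigenvalues of $(\phi^{|t-t'|})$. Put $\gamma=\lambda_1\lambda_2\tanh(\beta_0/2)$ and $\kappa=\partial\gamma/\partial\beta_0>0$. Define the *variance floor* $V_*$ by

$$
\Gamma_t=\begin{pmatrix}\lambda_1^2+\nu_t\sigma_1^2/M_1&\gamma\\ \gamma&\lambda_2^2+\nu_t\sigma_2^2/M_2\end{pmatrix},\qquad
\frac1{V_*}=\kappa^2\sum_{t=1}^T\frac{\Gamma_{t,11}\Gamma_{t,22}+\gamma^2}{(\det\Gamma_t)^2}. \tag{3}
$$

Let $R_k$ be the spatial correlation matrix on $S_k$, let $J$ denote a matrix of ones, and put $A_k=R_k-M_k^{-1}J+I$. This matrix is positive definite by (A.1) below. For a matrix $W$ with row sums $w_1=W\mathbf 1$ and column sums $w_2=W^\top\mathbf 1$, define

$$
\mathcal E(W)=w_1^\top A_1w_1+w_2^\top A_2w_2+\mathcal E_{12}(W),\qquad \mathcal E_{12}(W)=\operatorname{tr}(W^\top A_1WA_2).
$$

**Proposition 1.** *Let $S_k\subset D_k$ be arbitrary nonempty finite sets. Every calibrated estimator with weights $W$ satisfies $V\ge V_*+c\,\mathcal E(W)$. Conversely, every calibrated matrix $W$ is the weight matrix of an estimator with $V\le V_*+C\{\mathcal E(W)+\mathcal E(W)^2\}$.*

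In particular, adding voxels to fixed ROIs cannot bring the variance below $V_*$.

### 2.3 The Sharp Trade-off

Our main result gives the excess over the floor, uniformly in the resolution and the sensitivity.

**Theorem 1.** *Under C3, there are $c,C,\delta_0>0$ such that, for all $\delta\le\delta_0$ and $L\ge1$,*

$$
c\Big\{n^{-1/4}+\frac{\log^2(eL)}{L}\Big\}\;\le\;V(L)-V_*\;\le\;C\Big\{n^{-1/4}+\frac{\log^2(eL)}{L}\Big\}. \tag{4}
$$

*Moreover, a calibrated estimator with sensitivity at most $L$ and a weight matrix of rank one satisfies $V-V_*\ge cL^{-1/2}$.*

The best possible excess variance is of order $n^{-1/4}$. It is attainable if and only if $L$ is at least of order $n^{1/4}\log^2n$.

An estimator that first reduces each ROI to one fixed weighted average has rank-one weights. By the last statement of the theorem, it needs sensitivity of order at least $n^{1/2}$ to reach the best rate. The optimal trade-off therefore requires more than one time series per region.

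The rates arise at the boundary. The functional $\omega_k$ involves a normal derivative on $\partial D_k$. Replacing this derivative by a difference across a layer of width $\epsilon$ costs variance of order $\epsilon$ and absolute weight of order $1/\epsilon$. Measurement error adds variance of order $1/(n\epsilon^3)$, so the thinnest useful layer has width $n^{-1/4}$. With two regions, the optimal construction combines layers whose widths have a fixed product, which produces the logarithm.

To attain (4), it suffices to minimize the convex quadratic $\mathcal E(W)$ over calibrated $W$ with $\|W\|_1\le L$, and to use the minimizer in the one-step estimator (B.3).

The qualitative conclusion does not need a smooth boundary. It covers, for example, the cubes used in the simulations of Zhao et al. (2025).

**Proposition 2.** *Under C2, for every finite $L\ge1$ there is $c_L>0$ such that $V(L)\ge V_*+c_L$ for all nonempty finite sets $S_k\subset D_k$. On grids, $\inf_LV(L)\to V_*$ as $\delta\to0$.*

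### 2.4 Properties of the Two-Step Estimator

Zhao et al. (2025) summarize participant $i$ by $Y_i(s_1,s_2)=T^{-1}\sum_tZ_{i1t}(s_1)Z_{i2t}(s_2)$. Their Step 1 estimates $\theta$ from each region separately. Their Step 2 plugs in this estimate and maximizes the likelihood that treats the stacked entries of $Y_i$ as

$$
\mathcal N\{\gamma_i\mathbf 1,\ (\Omega+\gamma_i^2J)/T\},\qquad \gamma_i=\lambda_1\lambda_2\tanh\{(\beta_0+x_i\beta_1)/2\}.
$$

Their matrix $\Omega$ can be written as

$$
\Omega=\frac1T\sum_{t=1}^T\Sigma_{1t}\otimes\Sigma_{2t},\qquad \Sigma_{kt}=\lambda_k^2J+\nu_t\sigma_k^2R_k+\tau_k^2I. \tag{5}
$$

We add one condition, whose first part is the conclusion of their Proposition 2.

- **C4.** On each sufficiently fine grid, Step 1 is consistent. Step 2 maximizes over a set $\{|\beta_0'|+|\beta_1'|\le\bar\beta\}$ with $\bar\beta>|\beta_0|$.

**Theorem 2.** *Under C2 and C4, the two-step estimator is asymptotically linear at $b=0$ and calibrated on all sufficiently fine grids. Its weights satisfy $\mathcal E(W^{\rm ts})\to0$ and $\|W^{\rm ts}\|_1\to\infty$ as $\delta\to0$. If C3 also holds, then for small $\delta$,*

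$$
\mathcal E(W^{\rm ts})\asymp n^{-1/4},\qquad \|W^{\rm ts}\|_1\ge c\,n^{1/2}.
$$

For smooth ROIs, the two-step weights thus have the optimal order of $\mathcal E$, but relative heterogeneity of order $n^{-1/2}$ can reverse the sign of their target. The weights from Theorem 1 achieve the same order while tolerating heterogeneity of order $n^{-1/4}/\log^2n$.

Variance and sensitivity can also be improved together. If $\beta_0=0$, equations (E.1) and (E.2) show that the two-step variance is at least $(T\kappa)^{-2}\sum_t\Gamma_{t,11}\Gamma_{t,22}$. For $T\ge2$ this strictly exceeds $V_*$, by the inequality between arithmetic and harmonic means. Under C3, Theorem 1 then gives an estimator of bounded sensitivity that has smaller variance on all sufficiently fine grids.

The next result shows that sign reversal also occurs for a single smooth effect that depends on neither $N$ nor $n$.

**Theorem 3 (Sign reversal).** *Assume C2 and C4. Let $\beta_0=0$ and let $x_i=\pm1$ with equal probability.*

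*(a) For every $\eta\in(0,1)$ there is $g\in C_c^\infty(\mathbb R^3)$ with $|g-1|\le\eta$ on $D_1$ and $\langle\omega_1,g\rangle<0$.*

*(b) Let $g\in C_c^\infty(\mathbb R^3)$ satisfy $\langle\omega_1,g\rangle<0$, and let $b(s_1,s_2)=\alpha g(s_1)$ for a sufficiently small fixed $\alpha>0$. Then (1)–(2) is positive definite on every grid. On every sufficiently fine grid, the two-step estimator satisfies $\Pr(\widehat\beta_1<0)\to1$ as $N\to\infty$.*

Each region in this example follows the assumed model exactly. No diagnostic applied to one region at a time can therefore detect the problem.

## 3 Example: A Spherical Region

A simple effect that is reversed is one that peaks at the center of a region and tapers to zero at its edge.

**Proposition 3.** *Let $D_1$ be the ball of radius $r\psi_1$ about the origin. Let $g\in C_c^\infty(\mathbb R^3)$ equal $1-\|s\|^2/(r\psi_1)^2$ on $D_1$. Then*

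$$
\langle\omega_1,g\rangle=\frac{r^3/15-r-2}{r^3/6+(1+r)^2}.
$$

*This is negative for $0<r\le4.6$, so in that range Theorem 3(b) applies to this nonnegative profile.*

Table 1 compares three ways of averaging over a ball whose radius equals the spatial range. The second column is the variance of the average of a unit-variance spatial process. The third is the same average applied to $g$.

**Table 1.** Continuum values for $r=1$.

| Weights | Variance | Average of $g$ |
|---|---|---|
| Uniform on the ball | $15-108e^{-2}\approx0.384$ | $0.4$ |
| Best nonnegative weights (uniform on the surface) | $(1-3e^{-2})/2\approx0.297$ | $0$ |
| Best signed weights, $\omega_1$ | $6/25=0.240$ | $-0.704$ |

The row sums of the two-step weights converge to $\omega_1$ as the grid is refined. In that limit, an effect with regional mean $0.4$ and no negative values is represented by $-0.704$.

## 4 Discussion

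For fixed ROIs, the variance of an estimated covariate effect has a floor set by the magnitudes of the two regions. The floor can be approached only by increasingly large positive and negative weights. Theorem 1 gives the exact order of this trade-off for smooth regions. In practice, the sensitivity of the two-step estimator can be computed from the fitted model using (E.3) and reported with the standard error. It can be limited by a convex constraint when the effect may vary within a region.

The results have several limitations. They determine orders rather than constants, and the variance bounds are local to the null hypothesis. The rates require smooth boundaries and hold $T$ and the measurement error variances fixed. We take (1) as the law of the standardized signals and do not model the standardization. Theorem 2 bounds the two-step sensitivity only from below, and Theorem 3 does not identify the resolution at which reversal begins. Dimension also matters, since the optimal exponential-kernel weighting of an interval is a positive measure. Sharp rates for polyhedral regions and other kernels are left for future work.

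---

# Supporting Information

## A Preliminary Lemmas

We measure distances in region $k$ in units of $\psi_k$ and drop $k$ when treating one region. The grid spacing becomes a fixed multiple of $\delta$, which affects only constants.

The Fourier transform of $e^{-\|s\|}$ on $\mathbb R^3$ is $8\pi(1+\|\cdot\|^2)^{-2}$. Hence $\mathcal H=H^2(\mathbb R^3)$, with

$$
\|f\|^2=\frac1{8\pi}\int\{(1-\Delta)f\}^2
$$

(Meckes, 2015, Section 5). We write $\|\cdot\|$ also for the norms of the dual space $\mathcal H^*$ and of Hilbert direct sums and tensor products. For $p\in L^2$, the dual norm satisfies $\|(1-\Delta)p\|^2=8\pi\int p^2$. The dual norm of a finite signed measure is at most its total variation. We identify a vector $w$ on $S$ with a discrete measure, so that $\|w\|^2=w^\top Rw$, and write $\|w\|_2$ for its Euclidean norm.

Put $v=(1-\Delta)h$. Then $8\pi M\omega=(1-\Delta)v$, and $v=1$ in the interior of $D$. By minimality of $h$, the functional $\omega$ annihilates every $f\in\mathcal H$ that vanishes on $D$. It therefore lies in the closed span of the point masses on $D$.

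We also have $\langle\omega,h\rangle=1$, $\|\omega\|^2=1/M\le1$ and $(w,\omega)=\mathbf 1^\top w/M$. It follows that

$$
w^\top(R-M^{-1}J)w=\|w-(\mathbf 1^\top w)\omega\|^2,\qquad w^\top Aw=\|w-(\mathbf 1^\top w)\omega\|^2+\|w\|_2^2. \tag{A.1}
$$

For calibrated $W$, let $\widetilde W$ be the result of applying $w\mapsto w-(\mathbf 1^\top w)\omega_k$ in both coordinates. Then

$$
W-\omega_1\otimes\omega_2=\widetilde W+(w_1-\omega_1)\otimes\omega_2+\omega_1\otimes(w_2-\omega_2),\qquad\|\widetilde W\|^2\le\mathcal E_{12}(W). \tag{A.2}
$$

In particular, $\|W-\omega_1\otimes\omega_2\|^2\le3\,\mathcal E(W)$.

**Lemma A1.** *Under C2, $\omega$ is not a finite signed measure. For every $\eta>0$ there is $f\in C_c^\infty(\mathbb R^3)$ with $|f|\le\eta$ on $D$ and $\langle\omega,f\rangle=2$.*

*Proof.* If the second statement fails, then $|\langle\omega,f\rangle|\le(2/\eta)\sup_D|f|$ for all test functions. The Hahn–Banach and Riesz theorems then make $\omega$ a finite signed measure on $D$. It therefore suffices to prove the first statement.

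Suppose that $\mu=(1-\Delta)v$ is a finite signed measure on $D$. Let $G(s)=e^{-\|s\|}/(4\pi\|s\|)$, the fundamental solution of $1-\Delta$, which has integral one. Then $h=G*v$, and $v=G*\mu$ almost everywhere. In the interior of $D$, $\mu$ is Lebesgue measure, so $G*\mu$ is continuous and equal to one there. Also,

$$
\mu(D)=\int h\,d\mu=\int v^2.
$$

For a compact set $K$ in the interior of $D$, let $u_K(s)=\mathbb E_s e^{-T_K}$. Here $T_K$ is the infimum of the positive times at which Brownian motion with generator $\Delta$ lies in $K$. The equilibrium measure theorem states that $u_K=G*\pi_K$ everywhere, for a finite positive measure $\pi_K$ on $K$ (Blumenthal and Getoor, 1968, Chapter VI). Fubini's theorem applies because $u_K$ and $G*|v|$ are bounded. It gives

$$
\int u_K\,d\mu=\int (G*\mu)\,d\pi_K=\pi_K(K)=\int u_K,\qquad \int v\,u_K=\int h\,d\pi_K=\int u_K .
$$

Let $K$ increase to the interior of $D$. Then $u_K$ increases to the corresponding function $u$ for the interior. By C2 and Blumenthal's zero–one law, Brownian motion started in $D$ enters the interior immediately, so $u=1$ on $D$. Outside $D$, we have $0<u<1$, and $u$ decays exponentially. Dominated convergence gives

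$$
\int v^2=\mu(D)=\int u=\int vu .
$$

The Cauchy–Schwarz inequality now yields $\int u\le\int u^2$, a contradiction. ∎

For the rest of this section, assume C3. Outside $D$, the function $h$ weakly solves $(1-\Delta)^2h=0$, with boundary value one and normal derivative zero. Weak solutions of a strongly elliptic Dirichlet problem with smooth coefficients, data and boundary are smooth up to the boundary (Agmon, 1965, Section 9). Hence there is a smooth function $a$ on $\mathbb R^3$ such that $v=1+a$ outside $D$.

Write $\partial_\perp$ for the outward normal derivative. Green's formula on each side of $\partial D$ gives

$$
8\pi M\langle\omega,f\rangle=\int_Df+\int_{\partial D}(a\,\partial_\perp f-f\,\partial_\perp a),\qquad f\in C_c^\infty(\mathbb R^3). \tag{A.3}
$$

By Lemma A1, $a$ does not vanish identically on $\partial D$.

Let $d$ be the signed distance to $\partial D$, positive inside $D$. For a sufficiently small $\epsilon_0$ and all $\epsilon\le\epsilon_0$, the function $d$ is smooth on $\{|d|\le2\epsilon\}$, and this set has volume at most $C\epsilon$. We decrease $\epsilon_0$ below as needed and use the same value for both regions.

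**Lemma A2.** *For $0<\epsilon\le\epsilon_0$ there is $g_\epsilon\in C_c^\infty(\mathbb R^3)$ such that*

$$
1\le\langle\omega,g_\epsilon\rangle\le3,\qquad |g_\epsilon|\le C|d|\,1(|d|\le\epsilon),\qquad |(g_\epsilon,g_{\epsilon'})_{\mathcal H}|\le C/\max(\epsilon,\epsilon').
$$

*Proof.* Take a smooth $\chi$ supported in $[-1,1]$, with $\chi(y)=y$ near zero. Put $g_\epsilon=-C_0\,\epsilon\chi(d/\epsilon)\,a$. On $\partial D$, we have $g_\epsilon=0$ and $\partial_\perp g_\epsilon=C_0a$. By (A.3),

$$
8\pi M\langle\omega,g_\epsilon\rangle=C_0\int_{\partial D}a^2+O(\epsilon^2).
$$

Choose $C_0$ so that $\langle\omega,g_\epsilon\rangle\to2$. The second bound is immediate. The third follows from $|(1-\Delta)g_\epsilon|\le C\epsilon^{-1}1(|d|\le\epsilon)$. ∎

**Lemma A3.** *For small $\delta$ and $\delta^{3/4}\le\epsilon\le\epsilon_0$, there is a vector $w_\epsilon$ on $S$ with*

$$
\mathbf 1^\top w_\epsilon=1,\qquad\|w_\epsilon\|_1\le C/\epsilon,\qquad\|w_\epsilon\|_2\le C(\delta/\epsilon)^{3/2},
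$$

*and a function $p_\epsilon$ with*

$$
|p_\epsilon|\le C\,1(0\le d\le\epsilon),\qquad \|w_\epsilon-\omega-(1-\Delta)p_\epsilon\|\le C\epsilon .
$$

*Proof.* Take a smooth $\widetilde\chi$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Define

$$
p_\epsilon=(8\pi M)^{-1}a\,\widetilde\chi(d/\epsilon)\,1_D,\qquad \mu_0=\omega+(1-\Delta)p_\epsilon .
$$

The function $v+8\pi Mp_\epsilon$ equals $1+a\widetilde\chi(d/\epsilon)$ on $\mathbb R^3$ and is therefore smooth. So $\mu_0$ is a smooth function that vanishes outside $D$. It is bounded by $C\epsilon^{-2}$ where $\epsilon/2\le d\le\epsilon$, and by $C$ elsewhere. Its integral is $\langle\mu_0,h\rangle=1+\int p_\epsilon v=1+O(\epsilon)$.

The truncation $\mu=\mu_0\,1(d\ge\epsilon/2)$ thus satisfies

$$
\|\mu-\mu_0\|\le C\epsilon,\qquad\int\mu=1+O(\epsilon),\qquad\|\mu\|_{L^1}\le C/\epsilon,\qquad\|\mu\|_{L^2}\le C\epsilon^{-3/2}.
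$$

Let $\Lambda_s$ be the trilinear hat function at the grid point $s$, and put $w'(s)=\int\mu\Lambda_s$. Since $\delta/\epsilon\le\delta^{1/4}$, the vector $w'$ is supported on $S$ for small $\delta$. The hat functions are nonnegative and sum to one, so $\mathbf 1^\top w'=\int\mu$ and $\|w'\|_1\le\|\mu\|_{L^1}$. The Cauchy–Schwarz inequality gives $\|w'\|_2^2\le C\delta^3\|\mu\|_{L^2}^2$.

In three dimensions, trilinear interpolation satisfies

$$
\Big\|f-\sum_sf(s)\Lambda_s\Big\|_{L^2}\le C\delta^2\|f\|,\qquad f\in H^2(\mathbb R^3)
$$

(Brenner and Scott, 2008, Section 4.4). By duality,

$$
\|w'-\mu\|\le C\delta^2\epsilon^{-3/2}\le C\epsilon^{7/6}.
$$

Set $w_\epsilon=w'/\int\mu$. Since $\|w'\|\le C$, this normalization changes $w'$ by $O(\epsilon)$ in $\mathcal H^*$. All the stated bounds follow. ∎

## B Proof of Proposition 1

Rotate time by an orthogonal matrix that diagonalizes $(\phi^{|t-t'|})$. This changes neither the cross-covariance (2) nor the summary $Y_i$. The rotated vectors $(z_{1t},z_{2t})$ of one participant are independent over $t$. At $b=0$ they have the representation

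$$
z_{kt}=\xi_{kt}\mathbf 1+\zeta_{kt},\qquad \xi_t\sim\mathcal N(0,\Gamma_t),\qquad\zeta_{kt}\sim\mathcal N(0,B_{kt}), \tag{B.1}
$$

where $\xi_t,\zeta_{1t},\zeta_{2t}$ are independent and $B_{kt}=\nu_t\sigma_k^2(R_k-M_k^{-1}J)+\tau_k^2I$. By (A.1),

$$
cA_k\preceq B_{kt}\preceq CA_k. \tag{B.2}
$$

Let $H_t=\Gamma_t^{-1}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\Gamma_t^{-1}$. The Fisher information of $\xi_t$ for $\gamma$ is $\operatorname{Var}(\xi_t^\top H_t\xi_t/2)=H_{t,12}$. Definition (3) says that $\kappa^2\sum_tH_{t,12}=1/V_*$.

**(A) Lower bound.** For $\alpha>0$, take

$$
b=V_*J+\alpha(A_1w_1\mathbf 1^\top+\mathbf 1w_2^\top A_2+A_1WA_2),
$$

so that $\langle W,b\rangle=V_*+\alpha\mathcal E(W)$. For every $t$, perturb the covariances of the pairs $(\xi_{1t},\xi_{2t})$, $(\zeta_{1t},\xi_{2t})$, $(\xi_{1t},\zeta_{2t})$ and $(\zeta_{1t},\zeta_{2t})$ in the respective directions

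$$
V_*,\qquad\alpha A_1w_1,\qquad\alpha w_2^\top A_2,\qquad\alpha A_1WA_2 .
$$

This preserves the law of each region and moves the cross-covariance of the observations in the direction $b$.

The Fisher information of the observations is at most that of $(\xi,\zeta)$. A centered Gaussian family has information $\frac12\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}$. The unperturbed covariance of $(\xi_t,\zeta_{1t},\zeta_{2t})$ is block diagonal, so the four directions contribute additively. With (B.2), this gives

$$
\mathbb E\dot\ell_b^2\le\kappa^2V_*^2\sum_tH_{t,12}+C\alpha^2\mathcal E(W)=V_*+C\alpha^2\mathcal E(W).
$$

Since $\mathbb E(\varphi-\dot\ell_b)^2\ge0$,

$$
V\ge2\langle W,b\rangle-\mathbb E\dot\ell_b^2\ge V_*+(2\alpha-C\alpha^2)\mathcal E(W).
$$

Taking $\alpha=1/C$ proves the lower bound.

**(B) Upper bound.** Given a calibrated $W$, compute for each participant

$$
Q=\frac{\kappa V_*}2\sum_t\big\{H_{t,11}(w_1^\top z_{1t})^2+2H_{t,12}\,z_{1t}^\top Wz_{2t}+H_{t,22}(w_2^\top z_{2t})^2\big\},
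$$

and set

$$
\widehat\beta_1=N^{-1}\sum_i(x_i-\bar x)Q_i. \tag{B.3}
$$

At $b=0$, the covariate is independent of the signals, so the influence function is $\varphi=x(Q-\mathbb EQ)$. Differentiating the mean of $Q$ gives

$$
\mathbb E(\varphi\dot\ell_b)=\kappa^2V_*\sum_tH_{t,12}\langle W,b\rangle=\langle W,b\rangle.
$$

The estimator therefore has weights $W$.

Now substitute (B.1) in $Q$. The part involving only $\xi$ is $\kappa V_*\sum_t\xi_t^\top H_t\xi_t/2$, which has variance $V_*$. The remainder is a combination, with bounded coefficients, of the terms

$$
\xi_{lt}\,w_k^\top\zeta_{kt},\qquad\zeta_{1t}^\top W\zeta_{2t},\qquad(w_k^\top\zeta_{kt})^2 .
$$

Each has constant conditional mean given $\xi$, so the remainder is uncorrelated with the first part. By (B.2), its variance is at most $C\{\mathcal E(W)+\mathcal E(W)^2\}$.

**(C) Estimated parameters.** For fixed voxel sets, each entry of $N^{-1/2}\sum_i(x_i-\bar x)Z_iZ_i^\top$ is $O_p(1)$ at $b=0$. Replacing the coefficients of $Q$ by consistent estimates therefore leaves the influence function unchanged. These coefficients are continuous in $(\theta,\beta_0,W)$, because magnitude is continuous under rescaling (Meckes, 2015, Corollary 5.5). The minimizer of $\mathcal E$ over calibrated $W$ with $\|W\|_1\le L$ is continuous in $\theta$, by strict convexity and compactness. It may therefore be estimated as well. ∎

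## C Proof of Theorem 1

The rate in (4) is bounded. By Proposition 1, it suffices to prove the corresponding bounds for $\mathcal E(W)$ over calibrated $W$ with $\|W\|_1\le L$. Write $\epsilon_j=2^{-j}\epsilon_0$.

**(A) Lower bound from measurement error.** Apply Lemma A2 in region 1 with $\epsilon=\delta^{3/4}$. At most $C\epsilon/\delta^3$ grid points satisfy $0\le d\le\epsilon$, so

$$
\sum_{s\in S_1}g_\epsilon(s)^2\le C\epsilon^3/\delta^3=C/\epsilon.
$$

Also $\|g_\epsilon\|^2\le C/\epsilon$. Hence

$$
1\le\langle\omega_1-w_1,g_\epsilon\rangle+\langle w_1,g_\epsilon\rangle\le C\epsilon^{-1/2}(\|w_1-\omega_1\|+\|w_1\|_2).
$$

By (A.1), $\mathcal E(W)\ge c\delta^{3/4}\asymp n^{-1/4}$.

**(B) Lower bound from sensitivity.** Let $g_{k,j}$ be the function of Lemma A2 for region $k$ and width $\epsilon_j$. For an integer $m\ge0$, put

$$
F=\sum_{j=0}^mg_{1,j}\otimes g_{2,m-j}.
$$

Then $\langle\omega_1\otimes\omega_2,F\rangle\ge m+1$, and

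$$
\|F\|^2\le C\sum_{j,l=0}^m2^{\min(j,l)}\,2^{m-\max(j,l)}\le C(m+1)2^m .
$$

We next show that the supremum of $F$ has the order of a single term. Fix $(s_1,s_2)\in D_1\times D_2$, at distances $d_1,d_2$ from the two boundaries. Term $j$ vanishes unless $d_1\le\epsilon_j$ and $d_2\le\epsilon_{m-j}$. These conditions define an interval of indices. If it contains $l\ge1$ integers, its two endpoints give $d_1d_2\le\epsilon_0^22^{-m-l+1}$. Each term is at most $Cd_1d_2$ in absolute value, so

$$
|F(s_1,s_2)|\le C\,l\,2^{-m-l}\le C2^{-m}.
$$

Pairing $F$ with $\omega_1\otimes\omega_2=W+(\omega_1\otimes\omega_2-W)$ and using (A.2), we obtain

$$
m+1\le C_1L2^{-m}+C\{\mathcal E(W)(m+1)2^m\}^{1/2},
$$

where we may take $C_1\ge1$. Choose the least $m$ with $(m+1)2^m\ge2C_1L$. Then $(m+1)2^m\asymp L$ and $m+1\asymp\log(eL)$, and therefore

$$
\mathcal E(W)\ge c(m+1)2^{-m}\asymp\log^2(eL)/L .
$$

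Together with (A), this proves the lower bound in (4).

**(C) Construction.** Let $j_*$ be the largest $j$ with $\epsilon_j\ge\delta^{3/4}$, so that $2^{-j_*}\asymp n^{-1/4}$. Let $w_{k,j}$ be the vector of Lemma A3 for region $k$ and width $\epsilon_{\min(j,j_*)}$. Put $w_{1,-1}=0$ and

$$
W_m=\sum_{j=0}^m(w_{1,j}-w_{1,j-1})\,w_{2,m-j}^\top .
$$

Its row sums are $w_{1,m}$ and its column sums are $w_{2,m}$, so it is calibrated. Lemma A3 gives

$$
\|W_m\|_1\le C_2(m+1)2^m. \tag{C.1}
$$

Define the linear map $\Pi_kw=(w-(\mathbf 1^\top w)\omega_k,\ w)$ into $\mathcal H_k^*\oplus\mathbb R^{n_k}$. By (A.1),

$$
\|\Pi_kw\|^2=w^\top A_kw,\qquad\mathcal E_{12}(W)=\|(\Pi_1\otimes\Pi_2)W\|^2.
$$

For $0\le j\le j_*$, write $\Pi_kw_{k,j}=P_{k,j}+E_{k,j}$, where $P_{k,j}=((1-\Delta)p_{\epsilon_j},0)$. Lemma A3 gives

$$
|(P_{k,j},P_{k,l})|\le C2^{-\max(j,l)},\qquad\|E_{k,j}\|\le C2^{-j/2}\eta_j,\qquad\eta_j=2^{-j/2}+4^{j-j_*}.
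$$

Here $\sum_{j\le j_*}\eta_j\le C$. The successive differences of $P_{1,j}$ and $E_{1,j}$ obey the same bounds, with the terms of index $-1$ set to zero. In particular, the first two terms of $\mathcal E(W_m)$ are at most $C(2^{-m}+2^{-j_*})$.

It remains to bound $(\Pi_1\otimes\Pi_2)W_m$. Summands with $j>j_*$ vanish. Those with $m-j>j_*$ have total norm at most

$$
C\sum_j2^{-j/2}2^{-j_*/2}\le C2^{-j_*/2}.
$$

Expand each remaining summand into its $P$ and $E$ parts. The products containing an $E$ have total norm at most

$$
C2^{-m/2}\sum_j(\eta_j+\eta_{m-j})\le C2^{-m/2},
$$

because both indices lie in $[0,j_*]$. The sum of the products of two $P$ parts has squared norm at most

$$
C\sum_{j,l=0}^m2^{-\max(j,l)}\,2^{-m+\min(j,l)}\le C(m+1)2^{-m}.
$$

Combining these bounds gives

$$
\mathcal E(W_m)\le C\{(m+1)2^{-m}+n^{-1/4}\}. \tag{C.2}
$$

If $L\ge C_2$, choose the greatest $m$ with $C_2(m+1)2^m\le L$. Then (C.1) and (C.2) give the upper bound in (4). If $1\le L<C_2$, use uniform weights, which have sensitivity one and $\mathcal E\le8$.

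**(D) Rank-one weights.** A calibrated matrix of rank one equals $w_1w_2^\top$, so $\|w_k\|_1\le L^{1/2}$ for some $k$. Lemma A2 gives

$$
1\le C\epsilon L^{1/2}+C\epsilon^{-1/2}\|w_k-\omega_k\|.
$$

Taking $\epsilon$ to be a sufficiently small multiple of $L^{-1/2}$ yields $\mathcal E(W)\ge cL^{-1/2}$. ∎

## D Proof of Proposition 2

Take $f$ from Lemma A1 for region 1, with $\eta=1/L$. If $\|W\|_1\le L$, then $|\langle w_1,f\rangle|\le1$, and so

$$
1\le\langle\omega_1-w_1,f\rangle\le\mathcal E(W)^{1/2}\|f\|. \tag{D.1}
$$

The function $f$ does not depend on the voxel sets. Proposition 1 therefore gives the first statement.

For the second, approximate $\omega_k$ in $\mathcal H_k^*$ by a finite combination of point masses on $D_k$. Since $\langle\omega_k,h_k\rangle=1$, we may take its total mass to be one. Spread each atom uniformly over the points of $S_k$ within a small fixed distance $\epsilon$ of it.

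Unit point masses at distance at most $\epsilon$ differ by at most $(2\epsilon)^{1/2}$ in $\mathcal H_k^*$, so the resulting change can be made arbitrarily small. By C2, the number of grid points used for each atom tends to infinity as $\delta\to0$. The Euclidean norm of the weights thus tends to zero. By (A.1), the product of these weight vectors for the two regions shows that

$$
\min_{W\text{ calibrated}}\mathcal E(W)\to0\quad\text{as }\delta\to0. \tag{D.2}
$$

Proposition 1 completes the proof. ∎

## E Proof of Theorem 2

**(A) Reduction to one weighted sum.** Let $W^\circ$ minimize $\langle W,\Omega W\rangle$ over calibrated $W$, where $\Omega$ acts on the stacked entries. Let $q$ be the minimum, and let $w_1,w_2$ be the row and column sums of $W^\circ$. Then $\Omega W^\circ=q\mathbf 1$.

Put $\bar Y_i=\langle W^\circ,Y_i\rangle$. Under the working likelihood, $Y_i-\bar Y_i\mathbf 1$ is independent of $\bar Y_i$, and its law does not involve $\gamma_i$. Step 2 therefore maximizes $\sum_i\ell(\bar Y_i,\gamma_i)$, with $\theta$ replaced by its estimate, where

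$$
\ell(y,\gamma')=-\frac12\log(q+\gamma'^2)-\frac{T(y-\gamma')^2}{2(q+\gamma'^2)}.
$$

Since $\Sigma_{kt}=\Gamma_{t,kk}J+B_{kt}$, equation (5) gives, for any calibrated $W$ with row and column sums $w_1',w_2'$,

$$
\langle W,\Omega W\rangle=\frac1T\sum_t\big\{\Gamma_{t,11}\Gamma_{t,22}+\Gamma_{t,22}\,w_1'^\top B_{1t}w_1'+\Gamma_{t,11}\,w_2'^\top B_{2t}w_2'+\operatorname{tr}(W^\top B_{1t}WB_{2t})\big\}. \tag{E.1}
$$

**(B) Influence function and weights.** At $b=0$, $\bar Y_i$ has mean $\gamma$ and variance $\varsigma/T$, where $\varsigma=q+\gamma^2$. The expected criterion is therefore uniquely maximized at $(\beta_0,0)$. The criterion is quadratic in $Y_i$, with coefficients that are smooth in the parameters. The uniform law of large numbers and C4 give consistency.

Let $U_i(\cdot,\theta)$ be the derivative of the $i$th term of the criterion with respect to its linear predictor. The two score equations imply

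$$
\sum_i(x_i-\bar x)\,U_i(\widehat\beta_0+x_i\widehat\beta_1,\widehat\theta)=0.
$$

Expanding in $\widehat\beta_1$ gives

$$
\{\kappa^2\iota+o_p(1)\}\sqrt N\,\widehat\beta_1=N^{-1/2}\sum_i(x_i-\bar x)\,U_i(\widehat\beta_0,\widehat\theta),\qquad\iota=\frac T\varsigma+\frac{2\gamma^2}{\varsigma^2}.
$$

The function $U_i$ is a quadratic polynomial in $Y_i$, which is independent of $x_i$. As in part (C) of Appendix B, the estimates on the right can be replaced by the true values. The influence function is thus

$$
\varphi=\frac{x}{\kappa\iota}\Big[\frac{T(\bar Y-\gamma)}\varsigma+\frac\gamma\varsigma\Big\{\frac{T(\bar Y-\gamma)^2}\varsigma-1\Big\}\Big]. \tag{E.2}
$$

Move the cross-covariance from $\gamma J$ in the direction $b$. The derivative of $\mathbb E\bar Y$ is $\langle W^\circ,b\rangle$. By Isserlis's theorem, the derivative of $T\operatorname{Var}(\bar Y)$ is $2\gamma\,w_1^\top bw_2$. Hence

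$$
W^{\rm ts}=(1-\vartheta)W^\circ+\vartheta\,w_1w_2^\top,\qquad\vartheta=\frac{2\gamma^2}{T\varsigma+2\gamma^2}\in[0,1). \tag{E.3}
$$

This matrix is calibrated and has row and column sums $w_1,w_2$.

**(C) Size of $\mathcal E$.** By (B.2), the nonconstant part of (E.1) is comparable to $\mathcal E(W)$. It follows that $\mathcal E(W^\circ)\le C\min\mathcal E$, where the minimum is over calibrated matrices.

Next compare $W^\circ$ with $w_1w_2^\top$. They have the same row and column sums, so only the last term of (E.1) differs. Optimality of $W^\circ$ gives

$$
\mathcal E_{12}(W^\circ)\le C\,\mathcal E_{12}(w_1w_2^\top)=C(w_1^\top A_1w_1)(w_2^\top A_2w_2)\le C(\min\mathcal E)^2 .
$$

By convexity, and since $\min\mathcal E\le8$,

$$
\mathcal E(W^{\rm ts})\le C\min\mathcal E,\qquad\mathcal E_{12}(W^{\rm ts})\le C(\min\mathcal E)^2. \tag{E.4}
$$

Under C2, (D.2) now gives $\mathcal E(W^{\rm ts})\to0$, and (D.1) forces $\|W^{\rm ts}\|_1\to\infty$. Under C3, Appendix C gives $\min\mathcal E\asymp n^{-1/4}$, and hence $\mathcal E(W^{\rm ts})\asymp n^{-1/4}$.

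**(D) Sensitivity under C3.** By (E.4), $\|w_k-\omega_k\|\le Cn^{-1/8}$ and $\|\widetilde W^{\rm ts}\|\le Cn^{-1/4}$. Let $F$ be the product of the functions of Lemma A2 for the two regions, both with width $\epsilon$. Then (A.2) gives

$$
\langle W^{\rm ts},F\rangle\ge1-C(n^{-1/4}/\epsilon)^{1/2}-Cn^{-1/4}/\epsilon .
$$

Take $\epsilon$ to be a sufficiently large multiple of $n^{-1/4}$, so that the right side is at least $1/2$. Since $|F|\le C\epsilon^2$, we conclude that $\|W^{\rm ts}\|_1\ge cn^{1/2}$. ∎

## F Proof of Theorem 3

For (a), take $f$ from Lemma A1 and subtract it from a test function that equals one on $D_1$. The result $g$ satisfies $|g-1|\le\eta$ on $D_1$ and $\langle\omega_1,g\rangle=-1$.

For (b), put $f_\alpha=\lambda_1\lambda_2\tanh(\alpha g/2)$. Then $f_\alpha/\alpha\to\lambda_1\lambda_2g/2$ in $\mathcal H_1$ as $\alpha\to0$. So $\langle\omega_1,f_\alpha\rangle<0$ for small $\alpha>0$.

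Restrict $f_\alpha$ to $S_1$. After the rotation of time, each time point has diagonal covariance blocks $\Sigma_{1t},\Sigma_{2t}$ and cross-covariance $\pm f_\alpha\mathbf 1^\top$. This covariance is positive definite if

$$
(f_\alpha^\top\Sigma_{1t}^{-1}f_\alpha)(\mathbf 1^\top\Sigma_{2t}^{-1}\mathbf 1)<1.
$$

Minimum-norm interpolation gives $f_\alpha^\top R_1^{-1}f_\alpha\le\|f_\alpha\|^2$. The left side is therefore at most $\|f_\alpha\|^2/(\nu_t\sigma_1^2\lambda_2^2)$. This is less than one for small $\alpha$, uniformly over grids.

Fix such an $\alpha$. By Theorem 2, the row sums $w_1$ of $W^\circ$ converge to $\omega_1$ in $\mathcal H_1^*$. Hence $\langle w_1,f_\alpha\rangle<0$ on every sufficiently fine grid. Fix such a grid. Step 1 remains consistent, because the law of each region is unchanged. The sample mean of $\bar Y_i$ in the group $x_i=\pm1$ therefore converges in probability to $\pm\langle w_1,f_\alpha\rangle$.

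Under C4, the two group predictors $\beta_0'\pm\beta_1'$ range independently over $[-\bar\beta,\bar\beta]$. Moreover,

$$
\ell(y,\gamma')-\ell(y,-\gamma')=\frac{2T\gamma'y}{q+\gamma'^2},\qquad\partial_{\gamma'}\ell(y,0)=\frac{Ty}q .
$$

Each fitted predictor thus has the strict sign of its group mean whenever that mean is nonzero. With probability tending to one,

$$
\widehat\beta_0+\widehat\beta_1<0<\widehat\beta_0-\widehat\beta_1,
$$

which implies $\widehat\beta_1<0$. ∎

## G Proof of Proposition 3 and the Values in Table 1

**(A) The weighting of a ball.** Write $y=\|s\|$. For $y\ge r$, the minimizer for the ball (Barceló and Carbery, 2018) is

$$
h=(1+r-r^2/y)\,e^{r-y},\qquad\text{with}\qquad v=2(1+r)\,e^{r-y}/y.
$$

Indeed, this function decays, solves $(1-\Delta)^2h=0$, and has value one and derivative zero at $y=r$. On the boundary, $a=1+2/r$ and $-\partial_\perp a=2(1+r)^2/r^2$.

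Applying (A.3) to a function equal to one on the ball recovers their formula $M=r^3/6+(1+r)^2$. The profile $g$ has integral $8\pi r^3/15$ over the ball, boundary value zero and normal derivative $-2/r$. Hence (A.3) gives

$$
M\langle\omega,g\rangle=r^3/15-r-2.
$$

The right side is convex for $r\ge0$ and negative at $r=0$ and $r=4.6$. It is therefore negative between them. ∎

**(B) Table 1.** Let $r=1$. The distance between two independent uniform points in the ball has density $3y^2-9y^3/4+3y^5/16$ on $[0,2]$. Integrating $e^{-y}$ against it gives $15-108e^{-2}$.

The uniform probability measure $\mu_0$ on the surface has potential

$$
e^{-1}\Big(\frac{2\sinh y}{y}-\cosh y\Big)=e^{-1}\sum_{j\ge0}\frac{1-2j}{(2j+1)!}\,y^{2j},\qquad y\le1.
$$

This decreases in $y$ to $(1-3e^{-2})/2=\|\mu_0\|^2$. Every probability measure $\mu$ on the ball therefore satisfies $(\mu,\mu_0)\ge\|\mu_0\|^2$, and so $\|\mu\|\ge\|\mu_0\|$. The remaining entries follow from part (A).
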